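# Separable Inequalities Whose Convex Hulls Do Not Decompose

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the convex hull of a single separable polynomial inequality over a box need not decompose into simpler convex constraints. For every even $n\ge 8$, we construct such an inequality in $n$ variables, of degree growing with $n$, whose hull has no exact extended formulation by linear matrix inequalities of any order and tame (o-minimal) convex cones of dimension at most $n$. We also give separable inequalities of degree four in $2d+1$ variables whose hulls have no exact formulation by linear matrix inequalities of order at most $d$ and arbitrary convex cones of dimension at most $d$.

A *formulation* of a closed convex set $K\subseteq\mathbb R^n$ is a finite system

$$A_j(x,u)\succeq 0\quad (j=1,\dots,J),\qquad G_i(x,u)\in C_i\quad (i=1,\dots,I)\tag{1}$$

such that $K$ is the closure of the set of $x$ for which (1) has a solution $u$. Here $A_j$ and $G_i$ are affine maps, and $C_i\subseteq\mathbb R^{d_i}$ is a convex cone, whose *dimension* we take to be $d_i$. Linear constraints are linear matrix inequalities (LMIs) of order one. The formulation is *tame* if the $C_i$ are definable in a common o-minimal expansion of the real field [4]. This allows any combination of semialgebraic cones, exponential cones, and power cones with real exponents [16].

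**Theorem 1** *For every even $n\ge 8$, there exist $\delta>0$ and univariate polynomials $f_1,\dots,f_{n-1},g$, convex and increasing on $[0,\delta]$, with the following property. If*

$$S=\Big\{(x,y)\in[0,\delta]^{n-1}\times[0,\delta]\ \Big|\ \sum_{i=1}^{n-1}f_i(x_i)\le g(y)\Big\},$$

*then every tame formulation of $\operatorname{conv}(S)$ uses a cone $C_i$ of dimension at least $n+1$. In particular, $\operatorname{conv}(S)$ is not the projection of a set defined by LMIs.*

The bound is optimal, since the cone over $\operatorname{conv}(S)\times\{1\}$ is semialgebraic and has dimension $n+1$. A convex constraint on $k$ affine forms is a conic constraint of dimension $k+1$. Hence, however many auxiliary variables and LMIs are introduced, some constraint of a tame formulation must involve as many affine forms as the hull itself. Finite branching does not help, because homogenizing the formulations of finitely many sets gives a formulation of the closed convex hull of their union with the same cones.

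We prove Theorem 1 in Section 3. Our starting point is the factorization principle of [6], combined with its sum-of-squares form from [12]. We say that finite-dimensional spaces $V_1,\dots,V_p,W_1,\dots,W_I$ of real functions on a set *certify* a function $\psi$ if

$$\psi=\sum_{\alpha=1}^p\chi_\alpha^2+\sum_{i=1}^I h_i,\qquad \chi_\alpha\in V_\alpha,\quad h_i\in W_i,\quad h_i\ge 0.\tag{2}$$

**Lemma 1** *Let (1) be a formulation of $K$, where $\operatorname{int}K\neq\emptyset$. There are spaces $V_\alpha,W_i$ of functions on $\operatorname{int}K$ that certify every affine function that is nonnegative on $K$. They satisfy $\dim W_i\le d_i$, and $\dim V_\alpha$ is at most the largest order of an LMI in (1), or one if there is no LMI. If the formulation is tame, the spaces consist of definable functions.*

*Proof* Let $Z$ be the solution set of (1). Its projection is convex and dense in $K$, so it contains $\operatorname{int}K$. For $x\in\operatorname{int}K$, choose $u(x)$ with $(x,u(x))\in Z$. In the tame case, do this by definable choice [4, Chapter 6].

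Fix $z^0\in\operatorname{ri}Z$. For $z\in Z$, the range of $A_j(z)$ lies in that of $A_j(z^0)$. Replace the $j$th semidefinite cone by its face of matrices with range in that of $A_j(z^0)$, and replace $C_i$ by the cone generated by $G_i(Z)$. This does not change $Z$, and $z^0$ now maps into the relative interior of every cone [10, Section 6].

By conic duality, every affine $\ell$ that is nonnegative on $K$ therefore satisfies

$$\ell(x)=c+\sum_j\langle Y_j,A_j(x,u)\rangle+\sum_i\langle y_i,G_i(x,u)\rangle\quad\text{on }Z,$$

where $c\ge0$ and each $\langle y_i,G_i\rangle$ is nonnegative on $Z$. After compressing $Y_j$ to the range of $A_j(z^0)$, we may assume $Y_j\succeq0$.

Substitute $u=u(x)$, and let $W_i$ be the span of the coordinates of $G_i$. The term $\langle Y_j,A_j\rangle$ is the sum of the squares of the entries of $Y_j^{1/2}A_j^{1/2}$, and each entry lies in the span of the entries of one column of $A_j^{1/2}$. Take one such space $V_\alpha$ for each entry, and one more consisting of the constants. □

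We say that subspaces of a Euclidean space converge if their orthogonal projectors do.

**Lemma 2** *Let $X$ be a finite set. If convergent sequences of subspaces of $\mathbb R^X$ certify a convergent sequence of functions, then the limit spaces certify the limit function.*

*Proof* The summands in (2) are nonnegative and therefore bounded. Pass to a subsequence along which all $\chi_\alpha$ and $h_i$ converge. □

## 1 Convex Hull of Separable Inequalities: Motivation

We begin with a set of low degree:

$$Q=\Big\{(x,y)\in\mathbb R^{2d}_+\times[L,U]\ \Big|\ \sum_{i=1}^{2d}(x_i^4-b_ix_i)\le y^3+c\Big\}.\tag{3}$$

When $b=0$, the left-hand side is homogeneous, and the perspective decomposition of Tawarmalani and Richard [15, Theorem 2] applies. It describes $\operatorname{conv}(Q)$ by $x\ge 0$, $\|x\|_4\le z$, and the requirement that $(z,y)$ lie in the convex hull of a planar set. These constraints are second-order cone representable [2, 13], so cones of dimension three suffice for every $d$. The linear terms change this.

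**Proposition 1** *For every $d\ge1$, there exist $b>0$, $c\in\mathbb R$, and $0<L<U$ such that every formulation of $\operatorname{conv}(Q)$, tame or not, uses an LMI of order greater than $d$ or a cone of dimension greater than $d$.*

The idea is to make one supporting hyperplane touch $Q$ to high order along a curve. Small tilts of this hyperplane then produce, in the limit, all nonnegative univariate polynomials of degree $2d$.

*Proof* Put $\nu=2d$. The beta distribution with parameters $\frac12$ and $\frac16$ has moments $(\frac12)_k/(\frac23)_k$, where $(a)_k$ is the rising factorial. Its Gauss quadrature rule with $\nu$ nodes has distinct nodes $\theta_i\in(0,1)$ and weights $\omega_i>0$. The rule reproduces the moments of order less than $2\nu$ and strictly underestimates the moment of order $2\nu$. Comparing binomial series gives

$$(1+m)^{-1/2}-\sum_{i=1}^\nu\omega_i(1+\theta_im)^{-2/3}=\kappa m^{2\nu}+O(m^{2\nu+1}),\qquad\kappa>0.\tag{4}$$

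Define

$$y(m)=2(1+m)^{1/2},\qquad x_i(m)=\frac{3\omega_i}{\theta_i}(1+\theta_im)^{1/3}.$$

Let $g(y)=y^3/12$ and $f_i(x)=a_ix^4-(\theta_i^{-1}-1)x$, where $a_i=\theta_i^2/(108\,\omega_i^3)$. Then $f_i'(x_i(m))=g'(y(m))=1+m$. Consider the inequality $\sum_if_i(x_i)\le g(y)+c$, with $c$ chosen so that it is tight at $(x(0),y(0))$. It has the form in (3) after rescaling, and we work in the present coordinates.

Let $v(x,y)=y-y(0)-\sum_i(x_i-x_i(0))$, and put

$$\Delta(m)=v(x(m),y(m)),\qquad \Gamma(m)=g(y(m))+c-\sum_if_i(x_i(m)).$$

Then $\Delta'$ is the left-hand side of (4), and $\Gamma'=(1+m)\Delta'$. Hence $R=(1+m)\Delta-\Gamma$ satisfies $R(0)=0$ and $R'=\Delta$. It follows that $R(m)=\kappa'm^{2\nu+2}(1+O(m))$ with $\kappa'>0$.

For $y=y(m)$, the defining inequality is equivalent to

$$(1+m)\,v(x,y)\ \ge\ \sum_iB_i+R(m),\tag{5}$$

where, with $\bar x_i=x_i(m)$,

$$B_i=f_i(x_i)-f_i(\bar x_i)-(1+m)(x_i-\bar x_i)=a_i(x_i-\bar x_i)^2(x_i^2+2\bar x_ix_i+3\bar x_i^2).$$

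Let $[L,U]$ be the image under $y(\cdot)$ of a small interval around $m=0$. Then, for some $c_1>0$,

$$v(x,y)\ge c_1\big(\|x-x(m)\|^2+m^{2\nu+2}\big)\quad\text{on }Q.\tag{6}$$

The matrix of derivatives $x_i^{(k)}(0)$, for $1\le i,k\le\nu$, is a rescaled Vandermonde matrix. Therefore, for $k=0,\dots,\nu$, there is an affine function $\lambda_k$ with $\lambda_k(x(m))=m^k+O(m^{\nu+1})$. Given a nonnegative polynomial $\pi(z)=\sum_{k\le\nu}\pi_kz^k$ and $0<\varepsilon\le1$, define

$$\ell_\varepsilon=\varepsilon^{-2\nu-1}v+\sum_k\pi_k\varepsilon^{-k}\lambda_k(x).$$

On $Q$, the sum is at least $\pi(m/\varepsilon)-C\varepsilon^{-\nu}(\|x-x(m)\|+|m|^{\nu+1})$ for a constant $C$. We also have $c_1\varepsilon^{-2\nu-1}s^2-C\varepsilon^{-\nu}s\ge-C^2\varepsilon/(4c_1)$ for all $s$. By (6), $\ell_\varepsilon+C'\varepsilon$ is thus nonnegative on $Q$ for a constant $C'$.

For $z\in\mathbb R$, let $m=\varepsilon z$, and obtain $\Pi_\varepsilon(z)$ from $(x(m),y(m))$ by adding $\Delta(m)-\varepsilon^{2\nu+3/2}$ to the first coordinate. At this point $v=\varepsilon^{2\nu+3/2}$, whereas the right-hand side of (5) is $O(\varepsilon^{2\nu+2})$. So $\Pi_\varepsilon(z)\in\operatorname{int}Q$ for small $\varepsilon$, and $\ell_\varepsilon(\Pi_\varepsilon(z))\to\pi(z)$.

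Now suppose that a formulation has all orders and dimensions at most $d$. Let $X\subseteq\mathbb R$ be finite. Pull the spaces of Lemma 1 back to $X$ by $\Pi_\varepsilon$, and choose a sequence $\varepsilon\to0$ along which they converge. By Lemma 2, the limit spaces certify every nonnegative polynomial of degree at most $2d$ on $X$. Their dimensions are at most $d$, and their number does not depend on $X$.

We finish with the argument of Averkov [1]. If $X$ is large enough, Ramsey's theorem gives a set $Y\subseteq X$ of $d+1$ points such that, in each space, the rank of the evaluations at any $k$ points of $Y$ is a number $r(k)$ depending only on $k$ and the space. Since $r(d+1)\le d$, we have $r(k)=r(k+1)$ for some $k\le d$. So a function in the space that vanishes at $d$ points of $Y$ vanishes on all of $Y$. Choose $\pi\ge0$ of degree $2d$ that vanishes at exactly $d$ points of $Y$. Every summand of its certificate vanishes at those points, and hence on $Y$. This is a contradiction. □

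Proposition 1 should be compared with the known positive results. Tawarmalani and Richard [15] show that, under positive homogeneity, the two sides of an inequality can be convexified separately. They also give an example in which no pair of transformations of the two sides yields the hull. That example is planar, so its hull is nevertheless second-order cone representable by a theorem of Scheiderer [13]. Santana and Dey [11], using Theorem 1 of [15], prove that the hull of one quadratic constraint over a polytope is second-order cone representable in every dimension. Helton and Nie [7] obtain semidefinite representations under curvature assumptions. Proposition 1 shows that the result of [11] does not extend to degree four, even for separable constraints. The Ramsey method that it uses goes back to Fawzi [5] and was developed in [1].

This method says nothing about LMIs of large order. The first convex semialgebraic sets with no semidefinite representation were found by Scheiderer [12], whose examples include cones of nonnegative forms. Bodirsky, Kummer, and Thom [3] added the copositive cones of order at least five, and hyperbolicity cones with this property have recently been announced [8]. We are not aware of an earlier example that is the hull of one separable constraint. The next section borrows from [12] the idea of magnifying a certificate at a generic point. As in [3], the limiting certificates may involve fractional powers. We must in addition control the summands that come from the cones $C_i$.

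## 2 Invariant Certificates

Fix an even integer $D\ge6$, and define

$$\varphi(t,z)=(t-z)^2+z^{D-1}+9z^D,\qquad \Omega=\{2^j\mid j\in\mathbb Z\}\times\mathbb Q .$$

For functions on $\Omega$, let $(T_\tau h)(t,z)=h(t,z+\tau)$ and $(Mh)(t,z)=h(2t,2z)$. We call a finite-dimensional space of real functions on $\Omega$ *invariant* if it is preserved by $M$ and by every $T_\tau$ with $\tau\in\mathbb Q$.

An *exponential polynomial* is a function $c(j)=\sum_\rho p_\rho(j)\rho^j$ on $\mathbb Z$, where the finitely many *bases* $\rho$ are distinct nonzero complex numbers and the $p_\rho$ are nonzero polynomials. We use the following fact for $R>0$.

(E) If $c(j)=O(R^j)$ as $j\to+\infty$, every base satisfies $|\rho|\le R$. If $c(j)=O(R^j)$ as $j\to-\infty$, every base satisfies $|\rho|\ge R$.

Indeed, a suitable polynomial in the shift operator sends $c$ to $\rho^j$ and preserves the growth bound.

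**Lemma 3** *Let $E$ be invariant and $h\in E$. Then $h(2^j,z)=\sum_kc_k(j)z^k$, where the sum is finite and each $c_k$ is an exponential polynomial. Give the term $p_\rho(j)\rho^jz^k$ the weight $k+\log_2|\rho|$. Then $\partial h/\partial z\in E$, and the sum of the terms of $h$ of any given weight belongs to $E$.*

*Proof* Let $d=\dim E$. The maps $M$ and $T_\tau$ are invertible on $E$, and $MT_{2\tau}=T_\tau M$. Thus $T_\tau$ is similar to $T_\tau^2$, and squaring permutes its eigenvalues. These are therefore roots of unity of order dividing $N_0=2^{d!}-1$, for every $\tau$.

Since $T_\tau=(T_{\tau/N_0})^{N_0}$, every $T_\tau$ is unipotent. So $h(t,\cdot)$ agrees with a polynomial of degree less than $d$ on each group $\frac1k\mathbb Z$, and hence on $\mathbb Q$. The operator $\partial/\partial z=\log T_1$ is a polynomial in $T_1$ and preserves $E$.

The Cayley–Hamilton identity for $M$, read coefficient by coefficient, gives a linear recurrence for each $c_k$ with nonzero characteristic roots. So $c_k$ is an exponential polynomial. The term $p_\rho(j)\rho^jz^k$ is a generalized eigenvector of $M$ with eigenvalue $2^k\rho$. The components of $h$ in the generalized eigenspaces lie in the complexification of $E$. The sum of those whose eigenvalues have a given modulus is real, and so lies in $E$. □

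The next proof combines a Newton polygon bound, as in [9], with the odd order of $\varphi$ along $z=t$. Odd order along a curve is also the mechanism in Stengle's example [14].

**Lemma 4** *If invariant spaces $V_\alpha,W_i$ certify $\varphi$ on $\Omega$, then $\dim W_i\ge D+3$ for some $i$.*

*Proof* Write $\varphi$ as in (2). Let $h$ be one of the functions $\chi_\alpha$ or $h_i$, and put $\theta=\frac12$ or $\theta=1$, respectively. Then $|h|\le\varphi^\theta$. Expand $h$ as in Lemma 3, with $t=2^j$.

For $t\le1$, the function $\varphi$ is bounded on $|z|\le1$. Therefore $c_k(j)=O(1)$ as $j\to-\infty$. For $t\ge1$, we have $\varphi=O(t^2)$ on $|z|\le t^{2/D}$. Therefore $c_k(j)=O(t^{2\theta-2k/D})$ as $j\to+\infty$. By (E), every term of $h$ satisfies

$$0\le\log_2|\rho|\le2\theta-\frac{2k}D .\tag{7}$$

In particular, $k\le\theta D$.

Write $h=h^-+h^+$, where $h^+$ collects the terms with $k\ge\theta(D-1)$. The terms of $h^-$ have $k\le\theta(D-2)$. By (7), their weights are at most

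$$\theta\Big(D-2+\frac4D\Big)<\theta(D-1),$$

where we use $D>4$. As $t\to0$, both $h(t,t)$ and $h^+(t,t)$ are $O(t^{\theta(D-1)})$, and hence so is $h^-(t,t)$. The latter is an exponential polynomial in $j$ whose bases have modulus less than $2^{\theta(D-1)}$. By (E),

$$h^-(t,t)=0\quad\text{for all }t=2^j.\tag{8}$$

If $\theta=\frac12$, then $h^+=c_{D/2}(j)z^{D/2}$. So each $\chi_\alpha(t,t)^2$ is $O(t^D)$ as $t\to0$. If $\theta=1$, then $h^+=c_{D-1}(j)z^{D-1}+c_D(j)z^D$. Since $\varphi(t,t)=t^{D-1}+9t^D$, there is an $i$ such that $h=h_i$ has $c_{D-1}\not\equiv0$. We fix this $h$ and write $c=c_D$. Each $h(t,\cdot)$ is a nonnegative polynomial and $D-1$ is odd. Hence $c\ge0$ and $c\not\equiv0$.

By (7), the terms of $h$ of weight $D$ are exactly those with $k=D$. Lemma 3 shows that $W_i$ contains $c(j)z^D$ and its derivatives in $z$. These span a subspace $W'$ of dimension $D+1$.

Assume that $\dim W_i\le D+2$. The nilpotent operator $\partial/\partial z$ then acts as zero on $W_i/W'$, so $\partial h/\partial z\in W'$. Consequently,

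$$h=c(j)\pi(z)+b(j),\qquad \pi(z)=\pi^-(z)+az^{D-1}+z^D,$$

where $a\ne0$, $\deg\pi^-\le D-2$, and $\pi^-(0)=0$. By (8), $b(j)=-c(j)\pi^-(2^j)$. By (E), there are arbitrarily negative $j$ with $c(j)>0$. For these $j$, the inequality $h\ge0$ gives

$$\pi(z)\ge\pi^-(2^j)\quad\text{for all }z.\tag{9}$$

Letting $j\to-\infty$, we get $\pi\ge0$. The lowest-order term of $\pi$ therefore has even degree and a positive coefficient. Since $a\neq0$, this term belongs to $\pi^-$. Thus $\pi^-(t)>0$ for small $t>0$, which contradicts (9) at $z=0$. □

We now show that a tame formulation produces invariant spaces.

**Theorem 2** *Let $K\subseteq\mathbb R^n$ be closed and convex. Let $\Pi_\varepsilon(w,\xi)\in\mathbb R^n$ be a semialgebraic function of $(\varepsilon,w,\xi)\in(0,\infty)^3$ such that, for each $(w,\xi)$, we have $\Pi_\varepsilon(w,\xi)\in\operatorname{int}K$ for all small $\varepsilon$. Let $\mathcal L$ be the cone of pointwise limits, as $\varepsilon\to0$, of functions $\ell_\varepsilon\circ\Pi_\varepsilon$, where $\ell_\varepsilon$ is affine and nonnegative on $K$. Assume that, for every $\zeta>0$, there are $\psi_\eta\in\mathcal L$, defined for small $\eta>0$, with*

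$$\lim_{\eta\to0}\psi_\eta(\eta t,\zeta+\eta z)=\varphi(t,z)\quad\text{for all }(t,z)\in\Omega.\tag{10}$$

*Then every tame formulation of $K$ uses a cone of dimension at least $D+3$.*

*Proof* We first record that a bounded definable map $H:(0,\infty)^2\to\mathbb R^k$ has a limit at $(0,\zeta)$ for all but finitely many $\zeta>0$. We use cell decomposition and the fact that the frontier of a nonempty definable set has smaller dimension than the set [4, Chapters 3 and 4].

The discontinuities of $H$ form a set of dimension at most one, whose closure contains only finitely many points $(0,\zeta)$. At any other such point, $H$ is continuous on small half-discs, so its set of cluster values is nonempty and connected. The frontier of the graph of $H$ has dimension at most one, so this set of cluster values is finite for all but finitely many $\zeta$. A finite nonempty connected set is a point, which proves the claim.

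Let $F$ be one of the spaces given by Lemma 1. For a finite set $X\subseteq\Omega$ and positive $\varepsilon,\eta,\zeta$, define

$$E^X(\varepsilon,\eta,\zeta)=\Big\{\big(h(\Pi_\varepsilon(\eta t,\zeta+\eta z))\big)_{(t,z)\in X}\ \Big|\ h\in F\Big\}\subseteq\mathbb R^X,$$

where undefined entries are set to zero. The projector onto this space is a bounded definable function of $(\varepsilon,\eta,\zeta)$. By the monotonicity theorem [4, Chapter 3], the limit $E^X(\eta,\zeta)$ as $\varepsilon\to0$ exists, and it is definable. There are only countably many pairs $(F,X)$. By the claim, we may choose one $\zeta_0>0$ such that all the limits

$$E^X=\lim_{(\eta,\zeta)\to(0,\zeta_0)}E^X(\eta,\zeta)$$

exist. We have $\dim E^X\le\dim F$, and restriction maps $E^{X'}$ into $E^X$ whenever $X\subseteq X'$.

Under the natural identification of coordinates,

$$E^{X+(0,\tau)}(\eta,\zeta)=E^X(\eta,\zeta+\eta\tau),\qquad E^{2X}(\eta,\zeta)=E^X(2\eta,\zeta).$$

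Taking limits gives $E^{X+(0,\tau)}=E^X=E^{2X}$. Let $\widehat F$ be the space of functions on $\Omega$ whose restriction to every finite $X$ lies in $E^X$. Linearly independent functions remain independent on some finite set, so $\dim\widehat F\le\dim F$. The identities above show that $\widehat F$ is invariant.

Take $\zeta=\zeta_0$ in (10), and fix $X$. For small $\eta$, and then for small $\varepsilon$, all the points $\Pi_\varepsilon(\eta t,\zeta_0+\eta z)$ with $(t,z)\in X$ lie in $\operatorname{int}K$. Apply Lemma 1 to the affine functions that define $\psi_\eta$. Then apply Lemma 2, first as $\varepsilon\to0$ and then as $\eta\to0$. This shows that the spaces $E^X$ certify $\varphi$ on $X$.

Finally, exhaust $\Omega$ by an increasing sequence of finite sets. The summands of the certificates are bounded pointwise by $\varphi$, so a diagonal subsequence converges. Its limit is a certificate of $\varphi$ on $\Omega$ by the spaces $\widehat V_\alpha,\widehat W_i$. By Lemma 4, $d_i\ge\dim\widehat W_i\ge D+3$ for some $i$. □

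## 3 Application to Separable Inequalities

Let $n\ge8$ be even, and put $D=n-2$. Choose an integer $P$ and divisors

$$1=k_1<k_2<\dots<k_D<k_{n-1}=P$$

of $P$. For instance, we may take $k_i=2^{i-1}$. Define

$$q_i=1+\frac P{k_i},\qquad f_i(x)=x+\frac{x^{q_i}}{q_i},\qquad \sigma(r)=\sum_{i=1}^{n-1}r^{k_i},\qquad N=2P+1 .$$

The function $\sigma$ is an increasing bijection of $\mathbb R_+$. We define $\gamma$ by

$$\gamma(\sigma(r))=\sum_{i=1}^{n-1}\frac{r^{P+k_i}}{q_i}.$$

Since $\sigma'(0)=1$, the function $\gamma$ is analytic at zero. Differentiating gives $\gamma'(\sigma(r))=r^P$, so $\gamma(y)=y^{P+1}/(P+1)+O(y^{P+2})$. For $0<\delta\le1$, let

$$S^+=\Big\{(x,y)\in[0,\delta]^n\ \Big|\ \sum_if_i(x_i)\le y+\gamma(y)\Big\},$$

$$S^-=\Big\{(x,y)\in[0,\delta]^n\ \Big|\ \sum_if_i(x_i)\le y+\gamma(y)-2y^N\Big\}.$$

Put $v=y-\sum_ix_i$. For $y=\sigma(r)$, direct expansion gives the counterpart of (5):

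$$\sum_if_i(x_i)-y-\gamma(y)=\sum_iB_i-(1+r^P)\,v,\tag{11}$$

where

$$B_i=\int_{r^{k_i}}^{x_i}\big(s^{q_i-1}-r^P\big)\,ds\ \ge\ \frac{|x_i-r^{k_i}|^{q_i}}{q_i}.\tag{12}$$

The inequality holds because $r^P=(r^{k_i})^{q_i-1}$, and $|a^e-b^e|\ge|a-b|^e$ for $a,b\ge0$ and $e\ge1$. It is an equality for $i=n-1$, where $q_i=2$.

For $\varepsilon,w,\xi>0$, put $r=\varepsilon\xi^{1/P}$, and let $\Pi_\varepsilon(w,\xi)$ be the point with coordinates

$$y=\sigma(r),\qquad x_i=r^{k_i}\ \ (2\le i\le D),\qquad x_{n-1}=\varepsilon^Pw,$$

$$x_1=r+\varepsilon^P(\xi-w)-\varepsilon^{2P}\Big(\tfrac12(w-\xi)^2+\sqrt\varepsilon\Big).$$

Finally, let $\mathcal H$ be the span of the $D+1$ functions $1,\xi^{k_1/P},\dots,\xi^{k_D/P}$.

**Proposition 2** *Let $S^-\subseteq S\subseteq S^+$ and $K=\operatorname{cl}\operatorname{conv}(S)$. For each $(w,\xi)$, we have $\Pi_\varepsilon(w,\xi)\in\operatorname{int}K$ for all small $\varepsilon$. If $\beta>0$, $H\in\mathcal H$, and*

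$$\psi(w,\xi)=(w-\xi)^2+2\beta w+H(\xi)\tag{13}$$

*is nonnegative on $\mathbb R^2_+$, then $\psi$ belongs to the cone $\mathcal L$ of Theorem 2.*

*Proof* At $\Pi_\varepsilon(w,\xi)$, we have

$$v=\tfrac12\varepsilon^{2P}(w-\xi)^2+\varepsilon^{2P+1/2},\qquad B_{n-1}=\tfrac12\varepsilon^{2P}(w-\xi)^2,$$

and $B_i=0$ for $2\le i\le D$. Also, $B_1=O(r^{P-1}(x_1-r)^2)=O(\varepsilon^{3P-1})$ and $y^N=O(\varepsilon^{2P+1})$. By (11), the inequality defining $S^-$ holds strictly for small $\varepsilon$. All coordinates then lie in $(0,\delta)$, so the point is interior to $S^-$.

Write $H(\xi)=\lambda_0+\sum_{i\le D}\lambda_i\xi^{k_i/P}$, and define

$$\ell_\varepsilon=2\varepsilon^{-2P}v+2\beta\varepsilon^{-P}x_{n-1}+\lambda_0+\sum_{i\le D}\lambda_i\varepsilon^{-k_i}x_i .$$

Substitution shows that $\ell_\varepsilon\circ\Pi_\varepsilon\to\psi$ pointwise. It remains to prove that $\inf_{S^+}\ell_\varepsilon\ge-o(1)$. Adding a constant that tends to zero then makes $\ell_\varepsilon$ nonnegative on $K$.

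Consider any $(x,y)\in S^+$, and write $y=\sigma(r)$, so that $r\le1$. Put

$$\xi=(r/\varepsilon)^P,\qquad w=\varepsilon^{-P}x_{n-1},\qquad s_i=\varepsilon^{-k_i}|x_i-r^{k_i}|.$$

Using (11), (12), the identity $k_iq_i=k_i+P$, and the bound $1+r^P\le2$, we obtain

$$\ell_\varepsilon\ \ge\ \Big[\frac{(w-\xi)^2}{1+r^P}+2\beta w+H(\xi)\Big]+\sum_{i\le D}\Big(\varepsilon^{k_i-P}\frac{s_i^{q_i}}{q_i}-|\lambda_i|s_i\Big).$$

Since $k_i<P$ for $i\le D$, the infimum of each term of the last sum over $s_i\ge0$ tends to zero with $\varepsilon$.

The bracket is at least

$$\tfrac12(w-\xi)^2+2\beta w+H(\xi)\ \ge\ \beta(w+\xi)-\tfrac12\beta^2+H(\xi).$$

Because $H(\xi)=o(\xi)$ at infinity, this is nonnegative outside a compact subset of $\mathbb R_+^2$ that does not depend on $\varepsilon$. On that compact set, $r^P=\varepsilon^P\xi$ tends to zero uniformly. There the bracket is at least $\psi-O(\varepsilon^P)\ge-O(\varepsilon^P)$. □

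**Proposition 3** *For every $\zeta>0$ and all small $\eta>0$, there is a function $\psi_\eta$ such that $\eta^2\psi_\eta$ has the form (13) with $\beta=\zeta$, is nonnegative on $\mathbb R^2_+$, and (10) holds.*

*Proof* Put $Z=\xi-\zeta$. In the variable $\xi^{1/P}$, the elements of $\mathcal H$ are polynomials with at most $D+1$ terms. By Descartes' rule of signs, a nonzero element has at most $D$ positive zeros, counted with multiplicity. If it has exactly $D$, then all of its $D+1$ coefficients are nonzero.

The first statement shows that the Taylor polynomial of order $D$ at $\zeta$ determines an element of $\mathcal H$. By counting dimensions, there are $H_k\in\mathcal H$ with

$$H_k=Z^k+O(Z^{D+1}),\qquad k=0,\dots,D.$$

The two statements also show that $H_D>0$ on $\mathbb R_+\setminus\{\zeta\}$ and that $H_D$ grows like $\xi^{k_D/P}$. Define

$$\eta^2\psi_\eta=(w-Z)^2+2\zeta(Z-H_1)+\eta^{3-D}H_{D-1}+9\eta^{2-D}H_D .$$

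Since $(w-Z)^2+2\zeta Z=(w-\xi)^2+2\zeta w-\zeta^2$, this has the form (13). Substituting $w=\eta t$ and $Z=\eta z$ gives $\psi_\eta=\varphi(t,z)+O(\eta)$ for fixed $(t,z)$, which is (10).

We now check nonnegativity. The function $Z-H_1$ is $O(Z^{D+1})$ near $\zeta$ and is positive for large $\xi$. Hence $2\zeta(Z-H_1)\ge-CH_D$ on $\mathbb R_+$ for some $C$. For small $\eta$, it follows that

$$\eta^2\psi_\eta\ \ge\ (w-Z)^2+\eta^{2-D}\big(\eta H_{D-1}+8H_D\big).\tag{14}$$

Choose $c\in(0,\zeta)$ such that $H_{D-1}/Z^{D-1}$ and $H_D/Z^D$ lie in $[\frac12,2]$ for $0<|Z|\le c$. On $|Z|\ge c$, the ratio $H_{D-1}/H_D$ is bounded, so the right-hand side of (14) is nonnegative for small $\eta$. On $0\le Z\le c$, each of its terms is nonnegative.

On $-c\le Z<0$, we use $w\ge0$ to get $(w-Z)^2\ge Z^2$. With $z=Z/\eta$, this gives

$$\psi_\eta\ge z^2-2|z|^{D-1}+4z^D .$$

The negative term is dominated by $z^2$ when $|z|\le\frac12$ and by $4z^D$ otherwise. □

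Propositions 2 and 3 verify the hypotheses of Theorem 2. Since $D+3=n+1$, we have proved the following result.

**Theorem 3** *Let $n\ge8$ be even, let $0<\delta\le1$, and let $S$ be any set with $S^-\subseteq S\subseteq S^+$. Then every tame formulation of $\operatorname{cl}\operatorname{conv}(S)$ uses a cone of dimension at least $n+1$.*

*Proof of Theorem 1* Let $\gamma_N$ be the Taylor polynomial of $\gamma$ of order $N$ at zero, and put

$$g(y)=y+\gamma_N(y)-y^N.$$

For small $\delta$, we have $|\gamma-\gamma_N|\le y^N$ on $[0,\delta]$. Hence $S^-\subseteq S\subseteq S^+$. Since $g(y)=y+y^{P+1}/(P+1)+O(y^{P+2})$, the polynomial $g$ is convex and increasing on $[0,\delta]$ for small $\delta$, as are the $f_i$. The set $\operatorname{conv}(S)$ is compact, and Theorem 3 applies. □

*Example 1* For $n=8$, take $P=24$ and $(k_i)=(1,2,3,4,6,8,24)$. The inequality is

$$\sum_{i=1}^7x_i+\frac{x_1^{25}}{25}+\frac{x_2^{13}}{13}+\frac{x_3^9}9+\frac{x_4^7}7+\frac{x_5^5}5+\frac{x_6^4}4+\frac{x_7^2}2\ \le\ y+\gamma_{49}(y)-y^{49}.$$

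Here $\gamma_{49}$ is the Taylor polynomial of $\int_0^y\sigma^{-1}(s)^{24}\,ds$, with $\sigma(r)=r+r^2+r^3+r^4+r^6+r^8+r^{24}$. All coefficients are rational. For every sufficiently small $\delta$, the hull over $[0,\delta]^8$ has no formulation by LMIs, exponential cones, and power cones. □

We conclude with the two other kinds of constraints treated in [15], equations and products.

**Corollary 1** *For every even $n\ge8$ and all sufficiently small $\delta>0$, every tame formulation of the convex hull of either of the following sets uses a cone of dimension at least $n+1$:*

$$S^==\Big\{(x,y)\in[0,\delta]^n\ \Big|\ \sum_if_i(x_i)=g(y)\Big\},$$

$$S^\times=\Big\{(x,y)\in[0,\delta]^n\ \Big|\ \prod_ip_i(x_i)\ge p_0(y)\Big\}.$$

*Here $f_i$ and $g$ are as above, and $p_i$ and $p_0$ are the Taylor polynomials of order $N$ at zero of $e^{-f_i}$ and $e^{-g}$.*

*Proof* Let $S$ be the set of Theorem 1. Since $g(0)=0\le\sum_if_i(x_i)$, every point of $S$ is obtained from a point of $S^=$ by increasing $y$. Since $g$ is increasing, $(x,y')\in\operatorname{conv}(S^=)$ implies $(x,\delta)\in\operatorname{conv}(S)$. Therefore

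$$\operatorname{conv}(S)=\{(x,y)\mid\exists y':\ (x,y')\in\operatorname{conv}(S^=),\ y'\le y\le\delta\}.$$

So a formulation of $\operatorname{conv}(S^=)$ gives one of $\operatorname{conv}(S)$ with the same cones $C_i$.

For small $\delta$, the polynomials $p_0,\dots,p_{n-1}$ are positive on $[0,\delta]$. Taking logarithms, the inequality defining $S^\times$ becomes

$$\sum_if_i(x_i)\le y+\gamma(y)-y^N+O\big(\|(x,y)\|^{N+1}\big).$$

For small $\delta$, every point of $S^\times\cup S^-$ satisfies $\sum_ix_i\le3y$, and the error term is then at most $y^N$ in absolute value. Hence $S^-\subseteq S^\times\subseteq S^+$, and Theorem 3 applies. □

Thus the explicit hull of a monomial inequality in [15, Proposition 1] has no general counterpart, by LMIs and smaller tame cones, once the variables are replaced by univariate polynomials over a box. All of these results concern exact formulations and give no lower bound for approximate ones. We do not know whether tameness can be dropped from Theorem 1, or whether the theorem holds with degrees bounded independently of $n$.
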